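\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cp}{\mathbin{\square}}

\title{Trees in the Box: The Degree Threshold for\\ Induced Forests of Linear Size in the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The basic asymptotic theorem on snakes-in-the-box, proved by Evdokimov in 1969, says that a path on $c2^n$ vertices is an induced subgraph of the hypercube $Q_n$. We prove the same for \emph{every} forest of maximum degree at most five. The degree bound is best possible: some tree of maximum degree six with at most $2^{0.99n}$ vertices is not even a subgraph of $Q_n$. The proof folds the forest into a shallow tree, spreads it over the middle layers of the cube with almost no wasted steps, and recurses inside small subcubes. A recursive form of the product snakepit keeps neighboring subcubes from touching.
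\end{abstract}

\section{Introduction}
A \emph{snake} is an induced path in the hypercube $Q_n$ \cite{kautz}. Spanning paths in $Q_n$ are easy to write down, but it took a decade to show that a snake can visit a fixed fraction of the vertices \cite{evdokimov}. Orland et al.\ \cite{orland} recently widened the problem from one path to \emph{snakepits}, the induced forests of maximum degree two. We ask what happens when the components may branch. For which $\Delta$ does the box hold every forest of maximum degree $\Delta$, up to a fixed fraction of its volume?

Branching creates two difficulties that paths do not have.

\emph{Steering.} A path can be told to flip a given coordinate. In a tree, only one child of each vertex can obey, and the others must go elsewhere. Constructions that lead a snake through a prescribed sequence of subcubes therefore do not carry over.

\emph{Speed.} A tree of maximum degree five with $c2^n$ vertices can have radius less than $n/2$. Most of its vertices must still lie at Hamming distance $n/2-O(\sqrt n)$ from the root, because too little of the cube lies closer. A typical branch can thus waste only $O(\sqrt n)$ steps on avoiding collisions and chords.

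We overcome both difficulties and answer the question for every $\Delta$.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for every $n$, every forest with maximum degree at most $5$ and at most $c2^n$ vertices is isomorphic to an induced subgraph of $Q_n$. For every large $n$, some tree with maximum degree $6$ and at most $2^{0.99n}$ vertices is not isomorphic to any subgraph of $Q_n$.
\end{theorem}

The second statement is a short volume count, and the work lies in the first. The paper contributes the following.
\begin{itemize}
\item \textbf{Optimal dimension.} The smallest cube containing an induced copy of a given $N$-vertex forest of maximum degree at most five has dimension $\log_2N+O(1)$. Table~\ref{tab:results} compares this with earlier bounds.
\item \textbf{Cones.} For the critical degree, we embed complete $4$-ary trees with their leaves in a prescribed layer near the middle of the cube.
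\item \textbf{A recursion with summable loss.} We fill half of a cube by filling both halves of many smaller cubes. The density lost over all scales is then bounded.
\end{itemize}
Our constant $c$ is very small, and we do not improve the known constants for paths.

Section~\ref{sec:defs} fixes notation and treats degree six. Sections~\ref{sec:reshape} and~\ref{sec:cones} supply the tools, and Section~\ref{sec:fill} assembles them. Three lemmas are proved in the appendices.

\begin{table}[t]
\centering
\caption{Number of cube vertices needed to hold an $N$-vertex tree of maximum degree $\Delta$. The middle column lists the best earlier published bounds known to us.}
\label{tab:results}
\vspace{0.2cm}
\begin{tabular}{cll}
\toprule
$\Delta$ & previous bound & this work\\
\midrule
$2$ & $O(N)$, induced \cite{evdokimov} & \\
$3$ & $O(N\log N)$, not induced \cite{wagner} & $O(N)$, induced\\
$4$ & $O(N^{1.06})$, not induced, complete trees only \cite{bezrukov} & $O(N)$, induced\\
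$5$ & & $O(N)$, induced\\
$\geq6$ & & $N^{1.01}$ can be too few\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
Snakes of linear length were constructed by Evdokimov \cite{evdokimov}, Wojciechowski \cite{woj}, and Abbott and Katchalski \cite{ak}. Taylor \cite{taylor} raised the density to $17/48$, and Byrnes, Harley and Spinu \cite{bhs} showed that it stays bounded away from $1/2$. Orland et al.\ \cite{orland} proved that the best edge density of snakepits converges to a limit of at least $13/32$. Their product snakepit alternates two disjoint configurations according to the parity of the remaining coordinates. We use this device at every scale. By Huang's theorem \cite{huang}, the constant in Theorem~\ref{thm:main} cannot exceed $1/2$.

Trees in the cube have mostly been studied with chords allowed, following Havel \cite{havel} and Bhatt and Ipsen \cite{bi}. Bhatt, Chung, Leighton and Rosenberg \cite{bclr} placed bounded-degree trees in cubes of linear size with edges stretched to bounded length, and Monien and Sudborough \cite{ms} achieved length three for binary trees. Table~\ref{tab:results} gives the bounds without stretching. Our splitting lemma follows the recursive balancing idea of \cite{bclr}. Our online lemma is an induced statement in the spirit of Friedman and Pippenger \cite{fp}, and our tags are the usual fingerprints modulo a prime \cite{kr}.

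\section{Forests in the Box}\label{sec:defs}
Logarithms are to base two. We identify a point $x\in Q_n$ with a subset of $[n]$ and call $|x|$ its \emph{weight}. Addition of points is modulo two, and $\cp$ is the Cartesian product. For a forest, $|F|$ counts vertices.

\begin{definition}[Embeddings and $4$-ary trees]
An \emph{embedding} is an isomorphism onto an induced subgraph. A rooted tree $T$ is \emph{$4$-ary} if each vertex has at most four children. The subtree formed by $v$ and its descendants is $T_v$.
\end{definition}

\begin{lemma}[Stacking]\label{lem:stack}
Suppose a forest is embedded in a cube, with all points zero on a set $Z$ of coordinates. At some pairwise nonadjacent vertices, attach rooted trees, each embedded by flipping only coordinates in $Z$. The result is an embedding.
\end{lemma}
\begin{proof}
Vertices of different attached trees differ in two coordinates outside $Z$. A new vertex differs both inside and outside $Z$ from every old vertex other than its root.
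\end{proof}

\begin{example}[Writing]
In a \emph{plain step}, the children of a vertex flip the different members of a quadruple of previously unused coordinates. To \emph{write a bit}, we set aside two quadruples and let the bit select one for a plain step. By Lemma~\ref{lem:stack}, we can write a string of $\tau$ bits below each leaf of an embedded forest, using $\tau$ levels and $8\tau$ new coordinates. Different leaves may write different strings. The new coordinates record both the string and the children chosen.
\end{example}

We use one form of the Chernoff bound. If $S$ is a sum of independent variables in $[0,\beta]$ with $\mathbb ES\leq\mu$, and $0<\delta\leq1$, then
\begin{equation}\label{eq:chernoff}
\Pr[S>(1+\delta)\mu]\leq\exp(-\delta^2\mu/3\beta).
\end{equation}

\paragraph{Degree six.}
Take the complete $5$-ary tree of height $r=\lfloor0.425n\rfloor$. For large $n$ it has between $2^{0.986n}$ and $2^{0.99n}$ vertices. Any copy in $Q_n$ lies in a ball of radius $r$. The binary entropy of $0.425$ is less than $0.984$, so this ball has at most $2^{0.984n}$ points. This proves the second statement of Theorem~\ref{thm:main}.

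\section{Reshaping the Tree: Folding and Splitting}\label{sec:reshape}
\paragraph{Folding.}
A bounded number of extra coordinates lets us remove all long paths.

\begin{lemma}[Folding]\label{lem:fold}
There are constants $k_0,C_0$ such that every tree $F$ of maximum degree at most $5$ embeds in $T\cp Q_{k_0}$ for some $4$-ary tree $T$ with $|T|\leq|F|$ in which every $T_v$ has height at most $C_0\log^2(2|T_v|)$.
\end{lemma}
Call a $4$-ary tree with this height property \emph{shallow}. The proof, in Appendix~\ref{app:fold}, cuts $F$ at centroids and sends the two ends of each long path down $T$ side by side.

\paragraph{Online growth.}
Trees of polynomial size can be embedded without knowing their shape in advance. Appendix~\ref{app:online} proves this with a potential function.

\begin{lemma}[Online growth]\label{lem:online}
Let $s$ be large, and start with a one-node tree at $0\in Q_s$. In each of at most $s^{61}$ rounds, an opponent names a node without children, and we must give it four children and place them in $Q_s$. We can do this so that the tree is always embedded.
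\end{lemma}

\paragraph{Splitting.}
We use this game to divide a shallow tree evenly among the leaves of a host tree.

\begin{lemma}[Splitting]\label{lem:split}
Let $m$ be large and $s=\lfloor m^{1/10}\rfloor$. Let $T$ be shallow with $|T|\leq2^m$, and let $H$ be a rooted tree of height at most $m$ whose non-leaves have exactly four children. There are \emph{pending} vertices of $T$, with disjoint subtrees, such that $T$ minus their proper descendants embeds in $H\cp Q_s$ with these properties.
\begin{enumerate}
\item[(a)] The root of $T$ goes to $(\text{root},0)$, and every pending vertex lies over a leaf of $H$.
\item[(b)] Over a leaf of depth $d$ there are at most $m^6$ pending vertices. Their subtrees have total size at most $(1+5/m)4^{-d}|T|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Process $H$ from the root. Each node $x$ inherits its own copy of the game of Lemma~\ref{lem:online}, together with some \emph{waiting} vertices of $T$, placed over $x$ at distinct childless game nodes. Initially only the root of $T$ waits. If $x$ is a leaf, its waiting vertices become pending.

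Otherwise let $N$ be the total size of their subtrees. While some waiting $v$ has $|T_v|>N/m^2$, name its game node and place the children of $v$ over $x$ at the new game nodes. They replace $v$ as waiting vertices. At most $m^2$ such vertices $v$ have any given depth, and $T$ has height $O(m^2)$. Along a branch of $H$ the game therefore lasts $O(m^5)$ rounds. This is permitted, and it gives the bound $m^6$.

Now take the waiting vertices one at a time. Send the children of each to different children of $x$, where they wait at their parent's point of $Q_s$. Give the largest subtree to the currently least loaded child of $x$, the next largest to the next, and so on. The four loads never differ by more than $N/m^2$, so each ends at most $(1+4/m^2)N/4$. Since $(1+4/m^2)^m\leq1+5/m$, we obtain (b).

It remains to exclude chords. The vertices over $x$ occupy distinct game nodes that were childless on arrival at $x$ or were created there. Two of these nodes are adjacent only if one was created from the other at $x$, and then they carry a parent and child of $T$. A point used over both $x$ and a child of $x$ is a single game node, so it carries a waiting vertex and one of its children.
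\end{proof}

\section{Reaching the Middle Layers: Cones}\label{sec:cones}
We now build the host trees. A point of $Q_D\cp Q_b\cp Q_g$ has three components, which we call its \emph{address}, \emph{side} and \emph{record}.

\begin{proposition}[Cones]\label{prop:cone}
Let $D$ be large and $L=\log D$. Let $b\geq5$, $g\geq L^5$, $k$ and $h$ be integers with
\[
D/2-L\sqrt D\leq k,\qquad k+b\leq h\leq D/2-L^3,
\]
and let $t\in Q_b$. For some $h^+\in[h,h+g]$, the complete $4$-ary tree of height $h^+$ embeds in $Q_D\cp Q_b\cp Q_g$, with its root at the origin, so that:
\begin{enumerate}
\item[(a)] every address has weight at most $k$, with equality at the leaves;
\item[(b)] the side of every leaf is within distance $5$ of $t$;
\item[(c)] only the root has zero record.
\end{enumerate}
\end{proposition}

We call such an embedding a \emph{cone}. The rest of this section proves the proposition. We first map the complete $4$-ary tree of height $h$ into $Q_D\cp Q_b$, allowing collisions. Every branch will take $k$ address steps and $u=h-k$ side steps, where $b\leq u\leq L\sqrt D$. A few extra levels then remove the collisions.

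\paragraph{Phases.}
Put $d_0=0$ and
\[
\ell_j=\bigl\lceil\min(d_j+1,\,k-d_j)/L^2\bigr\rceil,\qquad d_{j+1}=d_j+\ell_j,
\]
stopping when $d_J=k$. Phase $j$ raises the address weight from $d_j$ to $d_{j+1}$. The minimum above grows and then shrinks geometrically at rate at least $L^{-2}$, so $J=O(L^3)$. Also $|\ell_{j+1}-\ell_j|\leq\lceil\ell_j/L^2\rceil$, so consecutive lengths are within a factor of two. The \emph{middle phase} has $d_j\leq k/2<d_{j+1}$. Its length is at least $k/(3L^2)\geq u$.

\paragraph{Blocks.}
The part of the tree in phase $j$ consists of subtrees called \emph{blocks}. Phase $0$ has one block, and each leaf of a block is the root of a block in the next phase, if there is one. Each block in phase $j$ is given $\ell_j$ disjoint ordered \emph{groups} of $16$ address coordinates. They avoid both the address of its root and the groups of its parent block. The \emph{span} of the block is the union of its groups and the address of its root.

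In the $i$th address step of a block, the four children flip the first four coordinates of group $i$. There is one exception. In the middle phase, each of the first $u$ address steps is preceded by a side step, and the $16$ resulting grandchildren use the $16$ coordinates of the group.

In a side step, the children flip four different side coordinates, none equal to the coordinate of the preceding side step on their branch. If at least five coordinates disagree with $t$, we choose the four among those. The number of disagreements thus falls whenever it is at least five. Since $u\geq b$, this gives (b).

Each block, taken alone, is embedded. Indeed, an address records all choices made in the block up to the last address step. Vertices with a common address therefore form a single vertex or the star of a side step. Vertices with adjacent addresses lie in the two such sets joined by one address edge $pp'$. Let $\sigma$ be the side of $p$ and $p'$, and let $e_i$ denote unit vectors. The other vertices of the earlier star have sides $\sigma+e_i$ or $\sigma+e_i+e_{i'}$, where $i$ is the coordinate just flipped. Those of the later star have sides $\sigma+e_{i''}$ with $i''\neq i$. So $pp'$ is the only edge between the two sets.

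Different blocks may still collide. Appendix~\ref{app:spread} shows that random groups keep the collisions limited.

\begin{lemma}[Spread]\label{lem:spread}
The groups can be chosen so that, for all $j\leq J-2$ and all $y\subseteq[D]$ of size $d_{j+1}+16\ell_{j+1}$, at most $D^3$ blocks of phase $j$ have a leaf whose address is contained in $y$.
\end{lemma}

\paragraph{Tags.}
Fix such groups, and number the blocks of each phase by distinct integers in $[0,2^D)$. Let $X'$ be a block of phase $j+1$ whose parent has number $\nu$. At most $D^3$ other blocks of phase $j$ have a leaf inside the span of $X'$. The differences between their numbers and $\nu$ have at most $D^4$ prime factors in total, so some prime $q\leq D^5$ divides none of them. The \emph{tag} of $X'$ is $(q,\nu\bmod q)$, encoded in a fixed number $\tau=O(L)$ of bits. The block of phase $0$ gets any tag.

Tags have the following property:
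\begin{equation}\label{eq:tag}
\parbox{0.85\linewidth}{if $X$ and $X'$ have the same phase and tag, and the root address of $X$ lies in the span of $X'$, then $X=X'$.}
\end{equation}
The choice of $q$ forces $X$ and $X'$ to have the same parent. The groups of $X'$ avoid the groups of that parent, so its span contains just one of the parent's leaves. This proves \eqref{eq:tag}.

Before each block, insert $\tau$ levels that write its tag, using $8\tau$ record coordinates reserved for its phase. All $4^\tau$ resulting vertices continue with copies of the same block. This needs $8\tau J=O(L^4)\leq g$ coordinates and gives height $h^+=h+\tau J$. Properties (a)--(c) hold.

\paragraph{Absence of chords.}
Suppose the tree is embedded up to the start of some phase. By Lemma~\ref{lem:stack}, it remains embedded after the tags are written. Now add the blocks. A new vertex differs in its record from every older vertex that is not a root of these blocks. It also has a larger address weight or, after the very first side step, a different side. So it is at distance at least two from those vertices.

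Finally, suppose vertices in copies of $X$ and $X'$ are within distance one. Their records have equal weight, hence are equal, and so the tags agree. One address contains the other, so \eqref{eq:tag} gives $X=X'$. The record determines which copy of this block a vertex belongs to, and each copy is embedded. This proves Proposition~\ref{prop:cone}. \qed

\section{Filling the Box}\label{sec:fill}
Cones reach only the half of the cube nearest their root. Losing that factor of two at every scale would destroy a linear bound. We therefore aim to fill only one half of the cube, and use side steps to reach both halves of each subcube.

Fix a large constant $m_*$ and write
\[
m'=\lfloor m^{1/3}\rfloor,\qquad w(m)=\lfloor m^{1/9}\rfloor,\qquad R(m)=m/2-m^{1/3},\qquad M(m)=2^{\lceil\log^6m\rceil}.
\]
Set $\gamma_m=2^{-m_*}$ for $m<m_*$, and $\gamma_m=\gamma_{m'}/(1+m^{-1/7})$ otherwise. Successive dimensions grow at least as fast as cubes, so $\gamma_m\geq2^{-m_*-1}$ for all $m$.

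\begin{proposition}\label{prop:fill}
For every $m\geq1$ there are disjoint sets $A_m^0,A_m^1\subseteq Q_m$, whose points have weight at most $R(m)$ and are nonzero on $[w(m)]$, with the following property.

Let $F$ be a forest of at most $M(m)$ shallow trees with $|F|\leq\gamma_m2^m$. Place its roots at points of weight at most $3m^{1/3}$ that are zero on $[w(m)]$ and pairwise at distance at least two. For each $\pi\in\{0,1\}$, this placement extends to an embedding of $F$ in $Q_m$ such that:
\begin{enumerate}
\item[(i)] every non-root lies in $A_m^\pi$;
\item[(ii)] every vertex of depth at least two has at least two ones in $[w(m)]$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $m<m_*$ the forest is empty, and we take empty sets. Let $m\geq m_*$ and assume the result for $m'$. Put $N=\gamma_m2^m$, $D=m-m'$, $g=\lceil\log^5m\rceil$ and $s=\lfloor m^{1/10}\rfloor$. Divide the coordinates into four intervals:
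\[
\underbrace{[1,w(m')]}_{\text{reserved}},\qquad
\underbrace{(w(m'),w(m)]}_{\text{work}},\qquad
\underbrace{(w(m),m']}_{\text{side}},\qquad
\underbrace{(m',m]}_{\text{address}}.
\]
The work coordinates supply disjoint zones for names, plain steps, cone records and $Q_s$. These need only $s+O(\log^6m)$ coordinates. Reserved coordinates stay zero until the recursive call. Let $\mathbf t$ be the indicator vector of the side coordinates.

\paragraph{Names.}
Give the roots distinct binary strings of length $\log M(m)$. Below each root, write the bits $\pi,\pi$ followed by its string. This embeds $F$ down to depth $h_0=\log M(m)+2$. There are at most $M_1=4^{h_0}M(m)$ vertices of depth $h_0$, and any two differ in at least two name coordinates.

\paragraph{Host trees.}
For each vertex $v$ of depth $h_0$, let $h_v\geq0$ be least with $4^{-h_v}|F_v|\leq N/M_1$. Begin a host tree $H_v$ at the position of $v$ with $h_v$ full levels of plain steps. Call its $4^{h_v}$ last nodes \emph{sources}, and give each of them mass $4^{-h_v}|F_v|$. Over all $v$ there are at most $5M_1$ sources, of total mass at most $N$.

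Choose $h$ with
\[
2^{D+3g}\leq M_14^h<2^{D+3g+2},
\]
so that $D/2-h=\Theta(\log^6m)$. Let $\Sigma$ be the set of points of $Q_D$ with weight in the range
\[
D/2-\sqrt D\log D\leq k\leq m/2-5m^{1/3}.
\]
Each layer has $O(2^D/\sqrt D)$ points, and the layers below this range are negligible. Hence
\[
p:=\frac1{2|\Sigma|}\quad\text{satisfies}\quad 2^{-D}\leq p\leq\bigl(1+O(m^{-1/6})\bigr)2^{-D}.
\]

Independently for each source, choose $k$ in this range with probability $\binom Dk/|\Sigma|$, a uniform bit $\sigma$, and a uniform permutation of the address coordinates. Take a cone with parameters $k,h$ from Proposition~\ref{prop:cone}, permute its address coordinates, and translate its root to the source. Choose its target so that the sides of its translated leaves are within distance $5$ of $\sigma\mathbf t$. This completes $H_v$, which is embedded by Lemma~\ref{lem:stack}. Apply Lemma~\ref{lem:split} to $F_v$ and $H_v\cp Q_s$.

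The vertices placed so far are embedded. Those below different vertices $v$ differ in two name coordinates. A proper descendant of $v$ differs from every vertex of depth less than $h_0$ both in the name zone and elsewhere in the work coordinates; when $h_v=0$ this uses Proposition~\ref{prop:cone}(c).

\paragraph{Balance.}
A \emph{cell} is a pair $(a,\sigma)\in Q_D\times\{0,1\}$. Each cone leaf, with the pending vertices over it, belongs to the cell given by its address and its cone's bit. Fix a cell. For each source, the expected fraction of its cone's leaves in this cell is at most $p$. The number of such leaves is always at most $2^g(m'+1)^5\leq2^{2g}$, because they have distinct pairs of record and side.

Sum these fractions, weighted by the masses of the sources. The sum has mean at most $Np$, and its terms are independent and at most
\[
\frac N{M_1}\cdot\frac{2^{2g}}{4^h}\leq2^{-g}Np.
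\]
Similarly, the number of cone leaves in the cell has mean at most $5M_14^{h+g}p\leq2^{6g}$, with independent terms at most $2^{2g}$. By \eqref{eq:chernoff}, the two sums are at most $(1+1/m)Np$ and $2^{6g+1}$, except with probability $2\exp(-2^g/3m^2)$. There are only $2^{D+1}$ cells, so we can fix the choices to make both bounds hold everywhere.

By Lemma~\ref{lem:split}(b), each cell now has at most $2^{6g+1}m^6\leq M(m')$ pending vertices. Their subtrees have total size at most
\[
(1+5/m)(1+1/m)Np\leq(1+m^{-1/7})\gamma_m2^{m'}=\gamma_{m'}2^{m'}.
\]

\paragraph{Recursion.}
Consider the pending vertices of a cell $(a,\sigma)$ inside the copy of $Q_{m'}$ with address $a$. They are zero on $[w(m')]$. They are pairwise nonadjacent in $F$, hence at distance at least two. After translation by $\sigma\mathbf t$, their weights are at most $w(m)+5\leq3(m')^{1/3}$. Embed their subtrees by induction, with label $\pi+|a|$ modulo two, and translate back. Call the newly placed vertices \emph{deep}. Three kinds of pairs remain to be checked.

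First, a deep vertex is nonzero on the reserved coordinates, where all earlier vertices are zero. If it is adjacent to an earlier vertex, then by (ii) it is a child of a pending vertex. That parent is its only neighbor that vanishes on the reserved coordinates.

Second, deep vertices with different bits $\sigma$ are at distance at least
\[
|\mathbf t|-2R(m')=2(m')^{1/3}-w(m)\geq2.
\]

Third, deep vertices with the same bit and different addresses could be adjacent only if their addresses were adjacent and their other coordinates equal. Adjacent addresses have opposite labels, and $A_{m'}^0\cap A_{m'}^1=\emptyset$. So $F$ is embedded.

\paragraph{The invariants.}
Every vertex has weight at most $3m^{1/3}+(m/2-5m^{1/3})+m'\leq R(m)$. Let $E^0,E^1$ be the two quadruples of the first name bit. Define $A_m^\pi$ to consist of the points $(y,a)\in Q_{m'}\cp Q_D$ of weight at most $R(m)$ for which either
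\begin{itemize}
\item $y$ is nonzero on $E^\pi$ and zero on $E^{1-\pi}\cup[w(m')]$, or
\item $y$ or $y+\mathbf t$ lies in $A_{m'}^{\pi+|a|}$.
\end{itemize}
These sets do not depend on $F$, their points are nonzero on $[w(m)]$, and (i) holds. They are disjoint: the reserved coordinates distinguish the two alternatives, the first alternative determines $\pi$, and so does the second by induction and $|\mathbf t|>2R(m')$.

For (ii), the vertices of depth at least two placed before the recursion have two ones in the name zone, as do the children of pending vertices. All later vertices have two ones in $[w(m')]$ by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=2^{-m_*-k_0-2}$, and let $F$ be a nonempty forest of maximum degree at most five with $|F|\leq c2^n$. Pick a vertex of degree at most one in each component, and link consecutive picks through new vertices. This gives a tree of maximum degree at most five, with at most $2|F|$ vertices, in which $F$ is induced. By Lemma~\ref{lem:fold}, it embeds in $T\cp Q_{k_0}$ for a shallow $T$ with $|T|\leq\gamma_{n-k_0}2^{n-k_0}$. Proposition~\ref{prop:fill}, with one root at the origin, embeds $T$ in $Q_{n-k_0}$. Hence $F$ embeds in $Q_n$. The statement on degree six was proved in Section~\ref{sec:defs}.
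\end{proof}

\section{Conclusion}
Linear size in the box is not special to paths. It holds for all forests up to the last degree that the growth of Hamming balls permits, and forbidding chords costs these forests only a bounded number of dimensions.

Two questions remain. The first is the best constant for each $\Delta\leq5$, which for $\Delta=2$ is closely tied to the unknown density of the longest snake. The second concerns larger degrees: if a forest of maximum degree $\Delta$ is a subgraph of $Q_n$, is it always an induced subgraph of $Q_{n+C(\Delta)}$?

\begin{thebibliography}{99}\small
\bibitem{ak} H.~L. Abbott and M.~Katchalski. On the construction of snake in the box codes. \emph{Utilitas Math.} 40 (1991).
\bibitem{bezrukov} S.~L. Bezrukov. Embedding complete trees into the hypercube. \emph{Discrete Appl. Math.} 110 (2001).
\bibitem{bclr} S.~N. Bhatt, F.~R.~K. Chung, F.~T. Leighton and A.~L. Rosenberg. Efficient embeddings of trees in hypercubes. \emph{SIAM J. Comput.} 21 (1992).
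\bibitem{bi} S.~N. Bhatt and I.~C.~F. Ipsen. How to embed trees in hypercubes. Report YALEU/DCS/RR-443, Yale University, 1985.
\bibitem{bhs} K.~M. Byrnes, E.~T. Harley and F.~Spinu. A constant-density gap for snakes and coils in the hypercube. arXiv:2612.22880, 2026.
\bibitem{evdokimov} A.~A. Evdokimov. Maximal length of a chain in a unit $n$-dimensional cube. \emph{Mat. Zametki} 6 (1969).
\bibitem{fp} J.~Friedman and N.~Pippenger. Expanding graphs contain all small trees. \emph{Combinatorica} 7 (1987).
\bibitem{havel} I.~Havel. On Hamiltonian circuits and spanning trees of hypercubes. \emph{\v{C}asopis P\v{e}st. Mat.} 109 (1984).
\bibitem{huang} H.~Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. \emph{Ann. of Math.} 190 (2019).
\bibitem{kr} R.~M. Karp and M.~O. Rabin. Efficient randomized pattern-matching algorithms. \emph{IBM J. Res. Develop.} 31 (1987).
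\bibitem{kautz} W.~H. Kautz. Unit-distance error-checking codes. \emph{IRE Trans. Electronic Computers} 7 (1958).
\bibitem{ms} B.~Monien and I.~H. Sudborough. Simulating binary trees on hypercubes. In \emph{VLSI Algorithms and Architectures}, Springer, 1988.
\bibitem{orland} P.~Orland, L.~Fagan, M.~Tarquini, D.~Passaro, M.~Manko, E.~Heyes, A.~Gruen, G.~Butbaia, J.~Tan and S.~Gukov. New snake-in-the-box records via snakepit surgery and learned construction. arXiv:2607.15270, 2026.
\bibitem{taylor} T.~Taylor. Constructing longer snakes and improved asymptotic bounds in hypercubes. arXiv:2609.27483, 2026.
\bibitem{wagner} A.~Wagner. Embedding arbitrary binary trees in a hypercube. \emph{J. Parallel Distrib. Comput.} 7 (1989).
\bibitem{woj} J.~Wojciechowski. A new lower bound for snake-in-the-box codes. \emph{Combinatorica} 9 (1989).
\end{thebibliography}

\appendix
\section{Folding: Proof of Lemma~\ref{lem:fold}}\label{app:fold}
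We build $T$ from the root. Each node receives a nonempty collection of disjoint \emph{pieces}. A piece is a subtree of $F$ with one or two \emph{terminals}, which are its only placed vertices. We maintain three conditions.
\begin{itemize}
\item Edges leaving a piece join a terminal to a placed vertex. Each terminal has at most four neighbors in its piece.
\item The terminals at a node of $T$ lie over that node, at points of $Q_{k_0}$ that are pairwise at distance at least two.
\item If a piece has two terminals, their distance in $F$ is at least $8$. Their Hamming distance is $2$ or $3$ and has the same parity.
\end{itemize}
The root receives $F$, with a leaf as its terminal. A coordinate is \emph{fresh} if all points used so far over the current node and its parent agree on it.

\paragraph{Cutting a piece $P$ at a vertex $z$.}
Take the smallest subtree containing $z$ and the terminals. These vertices, and its branch vertex if there is one, divide it into at most three paths. In each path with at least $18$ edges, the vertices at distance at least four from both ends form a \emph{gap}. Let $K$ be the subtree minus its gaps. We place $K$ and its neighbors in $P$. The components of $P-K$ then become pieces, with those neighbors as terminals. Only components containing a gap have two terminals, and these are at distance at least $10$ in $F$.

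To place the vertices, replace each gap by a dummy path with the same ends and with two or three edges, preserving parity. Together with $K$ and its neighbors, this gives a tree of bounded size. Suppose $P$ has two terminals, at Hamming distance $\delta$. The path between them in this tree has length $\delta+2r$ with $r\geq3$. Along it, flip $r$ fresh coordinates, then the $\delta$ differing coordinates, then the fresh ones in reverse order. This path is induced. Whether $P$ has one terminal or two, give every remaining edge its own fresh coordinate, and discard the dummy vertices.

The small tree is embedded, so the ends of each gap are at Hamming distance $2$ or $3$. Every new point has a flipped fresh coordinate. It has just one only if it is a tree neighbor of a terminal of $P$. Thus no chord arises to another point over this node or its parent.

\paragraph{The work at one node.}
If the node receives a single piece, cut it at a centroid, so that each new piece has at most half its size. Otherwise, cut every piece whose terminals are at distance $8$ or $9$, taking $z$ to be a terminal. These cuts have no gaps.

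Next delete the terminals from each piece, and make their neighbors the terminals of the resulting components. Sort these components into four \emph{bundles}, possibly empty, each containing at most one neighbor of each old terminal. Send the bundles to four different children of the node, in an order specified below. Each new terminal takes the point in $Q_{k_0}$ of the old terminal adjacent to it. Omit children that receive nothing.

The three conditions persist, and the process embeds $F$ in $T\cp Q_{k_0}$. Each node carries between $1$ and $2^{k_0}$ vertices, so $|T|\leq|F|$.

\paragraph{Fresh coordinates exist.}
Just before a centroid cut there are at most two terminals, differing in at most three coordinates. The cut creates at most three pieces with two terminals, so at most three other cuts occur along any branch before the next centroid cut. Each cut adds boundedly many terminals and uses boundedly many coordinates. Passing to a child increases neither the number of terminals nor the set of coordinates on which they disagree. The numbers of pieces and of non-fresh coordinates are therefore bounded by an absolute constant, and a large constant $k_0$ suffices.

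\paragraph{Height.}
Divide each branch into stages. If the largest piece has size $W$ when a stage begins, call a piece \emph{large} if its size exceeds $W/2$, and end the stage when no large piece remains. A large piece has at most one large successor.

Follow one large piece. Send the bundle containing its large successor to the first child, and send the smallest bundle of every other piece there too. If the branch takes another child, or the followed piece has no large successor, the number of large pieces drops and we follow another one. This happens $O(1)$ times per stage.

Otherwise, each move to the first child divides the total size of the other pieces by at least four. That total is always $O(W)$. The followed piece adds to it only when it changes from two terminals to one, which happens at most once. After $O(\log2W)$ moves, the followed piece is alone and is cut at a centroid, which ends the stage.

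Each stage thus lasts $O(\log 2W)$ levels and halves $W$. At a node $v$, the current value of $W$ is at most $2^{k_0+1}|T_v|$. Hence $T_v$ has height $O(\log^2(2|T_v|))$. \qed

\section{Online Growth: Proof of Lemma~\ref{lem:online}}\label{app:online}
Put $\rho=250$, $\lambda=s^{-1/2}$ and $f(d)=\lambda^{\min(d,\rho)}$, and write $d(\cdot,\cdot)$ for Hamming distance. Let
\[
\Phi=\sum f\bigl(d(v,x)\bigr),
\]
summed over ordered pairs of nodes at tree distance at least $\rho$ in which $v$ has no children.

When $v$ is named, let its children flip four distinct coordinates, chosen uniformly among those not used within tree distance $\rho$ of $v$. Only $O(1)$ coordinates are excluded. This rule keeps Hamming distance equal to tree distance whenever the latter is at most $\rho$.

Let $v'$ be a child of $v$, let $x$ be an old node, and put $d=d(v,x)$. If $d\geq\rho$, then $f(d(v',x))\leq\lambda^{\rho-1}$. If $d<\rho$, the child moves toward $x$ with probability at most $2\rho/s$, so
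\[
\mathbb Ef\bigl(d(v',x)\bigr)\leq\lambda^{d+1}+\frac{2\rho}s\lambda^{d-1}=(1+2\rho)\lambda f(d)\leq f(d)/8.
\]
Each old node $x$ takes part in at most eight new terms of $\Phi$. If its tree distance from $v$ is at least $\rho$, the term $(v,x)$ disappears, and the expected net change is at most $8\lambda^{\rho-1}$. If that distance is $\rho-1$, each new term equals $\lambda^\rho$. Closer nodes give no new terms.

There are at most $5s^{61}$ nodes, so some choice increases $\Phi$ by at most $40s^{61}\lambda^{\rho-1}$. Making such a choice in every round keeps $\Phi\leq40s^{122}\lambda^{249}<\lambda$. Each new node is therefore at Hamming distance at least two from all nodes at tree distance at least $\rho$. The tree stays embedded. \qed

\section{Spread: Proof of Lemma~\ref{lem:spread}}\label{app:spread}
Choose the groups phase by phase. Given the earlier phases, each block chooses uniformly among its permitted ordered groups, independently of the other blocks. There is room because $d_j\leq D/2$ and $\ell_j=O(D/L^2)$.

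Fix $j$ and $y$, and call a block of phase $j$ a \emph{hit} if it has a leaf inside $y$. For a block $X$ of phase $i\leq j$, let $Y_X$ be the expected number of hits among $X$ and its descendants, conditional on phases $0,\ldots,i$. We claim that always $Y_X\leq1$.

\paragraph{The claim implies the lemma.}
Let $S_i$ be the sum of $Y_X$ over phase $i$. Then $S_0\leq1$, and $S_j$ is the number of hits. Given phases $0,\ldots,i$, the variable $S_{i+1}$ is a sum of independent variables in $[0,1]$ with mean $S_i$. Apply \eqref{eq:chernoff} at each phase with $\mu=D^2(1+1/J)^i$ and $\delta=1/J$. We get $S_j\leq3D^2$, except with probability $J\exp(-D^2/3J^2)$. A union bound over the at most $J2^D$ pairs $(j,y)$ finishes the proof.

\paragraph{Proof of the claim.}
The case $i=j$ is immediate. For $i<j$, put $a=d_{j+1}-d_{i+1}$ and $r=16\ell_{j+1}$. Follow a fixed branch from a leaf of $X$, with address $x$, to the end of phase $j$. It adds $a$ coordinates to $x$. If the next block were not required to avoid the groups of $X$, symmetry would make these a uniform $a$-subset of $[D]\setminus x$. That requirement conditions on an event of probability at least $2^{-16\ell_{i+1}}$. The branch can end inside $y$ only if $x\subseteq y$, in which case $|y\setminus x|=a+r$. Summing over branches gives
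\begin{equation}\label{eq:Y}
Y_X\leq4^{\ell_i+a+u'}\,2^{16\ell_{i+1}}\binom{a+r}a\Big/\binom{D-d_{i+1}}a,
\end{equation}
where $u'\leq\min(u,\ell_i+a)$ counts the side steps in phases $i,\ldots,j$. Let $\varepsilon=2^{-62}$.

Suppose first that $a\leq\varepsilon D$. We have $\ell_{i+1}\leq a$ and $\ell_i,\ell_{j+1}\leq2a$, so the numerator in \eqref{eq:Y} is at most $2^{12a}2^{16a}2^{33a}=2^{61a}$. The denominator is at least $(D/2a)^a\geq2^{61a}$.

Now suppose that $a>\varepsilon D$. Write $D-d_{i+1}=2a+2u+z$, where
\[
z=(D-2h)+d_{i+1}+2(k-d_{j+1})\geq L^3.
\]
Then
\[
\binom{D-d_{i+1}}a=\binom{2a}a\prod_{q=1}^{2u+z}\frac{2a+q}{a+q}.
\]
The first $2u$ factors are each at least $2(1-u/a)$, and the others are each at least $1+\varepsilon$. Since $\binom{2a}a\geq4^a/D$ and $u^2/a=O(L^2)$, the denominator in \eqref{eq:Y} is at least $4^{a+u}2^{-O(L^2)}(1+\varepsilon)^z$.

In the numerator, $\binom{a+r}a\leq D^r$. By the definition of the phases, each of $\ell_i,\ell_{i+1},\ell_{j+1}$ is at most $2+z/L^2$. Therefore
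\[
Y_X\leq2^{O(L^2+z/L)}(1+\varepsilon)^{-z}\leq1
\]
for large $D$, because $z\geq L^3$. \qed

\end{document}
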